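# The exact critical load and the optimal inference temperature of Restricted Boltzmann machines in the teacher–student setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student Restricted Boltzmann machine (RBM) starts to learn the patterns of a teacher RBM at a critical number of examples per visible unit. Thériault, Tosello and Tantari predicted this load, for finitely many hidden units, from a replica-symmetric calculation: $\alpha_{\rm crit}=1/(\beta^2\beta_*^2\lambda)$. Here $\beta$ and $\beta_*$ are the inverse temperatures of student and teacher, and $\lambda\ge1$ measures the correlations between the teacher patterns. For students with binary weights, we prove that this is the exact threshold whenever $\beta\le\beta_*\sqrt\lambda$, even if the student has the wrong prior, temperature and number of hidden units. The teacher may have $o(\sqrt N)$ hidden units, where $N$ is the number of visible units, and so may the student at loads below $\beta^{-4}$. At $\beta=\beta_*\sqrt\lambda$ the student needs $\lambda$ times fewer examples than at the teacher's temperature. For Gaussian or ferromagnetic patterns with nonnegative correlations, we prove that no estimator does better, and that the predicted formula is not the threshold of any colder student.

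## 1. Introduction

Restricted Boltzmann machines are among the few generative models whose need for data can be calculated. An RBM has visible units $\sigma\in\{\pm1\}^N$, hidden units $\tau\in\{\pm1\}^P$ and weights $\xi\in\mathbb R^{P\times N}$, whose rows $\xi^\mu$ are called patterns. It generates data from

$$
\mathrm P_\beta(\sigma|\xi)=\frac{2^{-N}}{Z_\beta(\xi)}\,\mathbb E_\tau\, e^{\beta\tau^T\xi\sigma/\sqrt N},\qquad
Z_\beta(\xi)=\mathbb E_\tau\prod_{i=1}^N\cosh\frac{\beta\,\tau\cdot\xi_i}{\sqrt N},\tag{1}
$$

where $\tau$ is uniform and $\xi_i$ is the $i$-th column of $\xi$. In the teacher–student setting, one RBM generates $M\approx\alpha N$ examples and a second one samples its weights from the resulting posterior.

The load $\alpha$ at which learning begins was computed by statistical mechanics methods for one hidden unit (Barra et al., 2017; Huang & Toyoizumi, 2016) and for two correlated ones (Hou, Wong, & Huang, 2019). Hou and Huang (2020) found, again for two units, that a student who knows the correlation starts earlier. Thériault, Tosello, and Tantari (2025), henceforth TTT, obtained a formula for all fixed numbers of hidden units and all correlations, by linearizing the replica-symmetric equations around the paramagnetic solution. Such a calculation cannot exclude an earlier discontinuous transition. As TTT point out, it also leaves open the effect of replica symmetry breaking, since the student is not Bayes-optimal.

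Existing rigorous results concern neighboring problems. Miolane (2017) solved Bayes-optimal estimation of rectangular low-rank matrices. Xu, Krzakala, and Zdeborová (2025) analyzed likelihood maximization by an RBM of fixed width on spiked covariance data, and found weak recovery at the spectral threshold of Baik, Ben Arous, and Péché (2005). Parisi-type formulas are known for mismatched estimation of symmetric rank-one matrices (Camilli, Contucci, & Mingione, 2022; Guionnet et al., 2023), and Boursier and Mourrat (2026) treat the free energy of non-convex multi-species spin glasses. To our knowledge, the threshold of the mismatched RBM posterior has not been established.

In this work we prove the formula of TTT, extend it to growing numbers of hidden units, and determine the best inference temperature. The proofs use neither replica symmetry nor a Parisi formula. Section 2 describes the model. Section 3.1 gives the critical load. Sections 3.2 and 3.3 discuss uncorrelated and correlated patterns, and Section 3.4 discusses low temperatures. The estimates are proved in the Appendices.

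## 2. Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, $A\cdot A'$ for the corresponding inner product and $\|\cdot\|$ for the operator norm. A random vector $z$ is $B$-sub-Gaussian if $\mathbb Ee^{w\cdot z}\le e^{B|w|^2/2}$ for all $w$. The parameters $\alpha,\beta,\beta_*>0$ are fixed, and $M/N\to\alpha$ as $N\to\infty$.

The teacher has inverse temperature $\beta_*$ and weights $\xi^*\in\mathbb R^{P_*\times N}$. The columns of $\xi^*$ are i.i.d. and centered, with a covariance $Q$ that has ones on the diagonal. Following TTT, define a law on $\{\pm1\}^{P_*}$ and its covariance by

$$
p(\tau)\propto\exp\left(\tfrac12\beta_*^2\,\tau^TQ\tau\right),\qquad R=\mathbb E_p\,\tau\tau^T .
$$

We let $P_*$ and the column law depend on $N$. Throughout, we assume the following for some constant $B$.

- **(T1)** $P_*=o(\sqrt N)$, $\|Q\|\le B$, and $\lambda_{\max}(QR)$ converges to a limit $\lambda<\infty$.
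- **(T2)** $\xi_i^*=Q^{1/2}g_i$, where the $g_i$ are i.i.d. and $B$-sub-Gaussian with identity covariance.
- **(T3)** For $\tau\sim p$, the vector $y=\beta_*Q^{1/2}\tau$ is $B$-sub-Gaussian.

These conditions hold for every fixed Gaussian or binary column law, so they include the teachers studied quantitatively by TTT. For Gaussian columns and entrywise nonnegative $Q$, they hold as soon as $P_*=o(\sqrt N)$ and $\lambda_{\max}(QR)$ converges (Appendix G). Exponential tilting increases the mean of $\tau^TQ\tau$, so $\operatorname{tr}QR\ge\operatorname{tr}Q$ and $\lambda\ge1$.

The data matrix $\sigma\in\{\pm1\}^{M\times N}$ has independent rows $\sigma^a\sim\mathrm P_{\beta_*}(\cdot|\xi^*)$. The student has $P$ hidden units and the uniform prior on $\{\pm1\}^{P\times N}$. It samples $\xi$ with probability proportional to $\prod_a\mathrm P_\beta(\sigma^a|\xi)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the teacher patterns. We measure performance by

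$$
\mathcal M=\frac1N\sum_{\mu=1}^P|\Pi\xi^\mu|^2 .
$$

For a fixed column law, $\mathcal M$ is with high probability within constant factors of $\sum_{\mu,\nu}(\xi^{*\mu}\cdot\xi^\nu/N)^2$, the sum of the squared Mattis magnetizations. The student *fails* if $\mathcal M\to0$ in probability. It *learns* if $\Pr(\mathcal M\ge c)\to1$ for some $c>0$.

## 3. Results and discussion

### 3.1. Free entropy and critical load

Define

$$
\alpha_{\rm crit}=\frac1{\beta^2\beta_*^2\lambda},\qquad
\beta_{\rm opt}=\beta_*\sqrt\lambda,\qquad
\alpha_{\rm opt}=\frac1{\beta_*^4\lambda^2}.\tag{2}
$$

The first quantity is the prediction of TTT (their Eq. (18)). The third is its value at $\beta=\beta_{\rm opt}$.

**Theorem 1.** *Suppose either that $P$ is fixed, or that $P=o(\sqrt N)$ and $\alpha\beta^4<1$.*

*(i) If $\alpha<\alpha_{\rm crit}$, the student fails.*

*(ii) If $\alpha>\alpha_{\rm crit}$ and $\beta\le\beta_{\rm opt}$, the student learns.*

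*(iii) For every $\beta$, the student learns if $\alpha/\alpha_{\rm crit}>\sqrt{(1+2\beta^2)(1+2\alpha\beta^2)}$.*

Since $\lambda\ge1$, parts (i) and (ii) settle the case $\beta=\beta_*$ for every $Q$ and every fixed $P$. If $\beta<\beta_{\rm opt}$, then $\alpha_{\rm crit}<\beta^{-4}$, so the statement for growing $P$ covers both sides of the transition. The scale $\sqrt N$ is the natural limit for this measure of performance, because a student without data already has $\mathbb E\mathcal M=P\,\mathbb E[\operatorname{rank}\Pi]/N$.

The proof compares the student with $P$ independent hidden units trained on noise. Let $G$ be an $M\times N$ standard Gaussian matrix. For $x\in\{\pm1\}^N$, $t\in\{\pm1\}^M$ and deterministic $W$, set

$$
\mathcal H_U(x,t)=\frac{\beta}{\sqrt N}\,t^TUx,\qquad
F_W=\mathbb E\log\mathbb E_{x,t}\,e^{\mathcal H_{G+W}(x,t)}-\frac{\beta^2M}2 .
$$

Subscripts $x,t,\xi,\tau$ on $\mathbb E$ denote uniform averages. Thus $F_0$ is the free entropy of a bipartite spin glass. Jensen's inequality gives $F_0\le0$, and we never need its value.

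Collect the student's hidden units for all examples in $\tau\in\{\pm1\}^{P\times M}$, and those of the teacher in $\tau^*$. Put

$$
A=\frac{\beta}{\sqrt N}\tau^T\xi,\qquad
\mathcal Z_\eta=\mathbb E_{\xi,\tau}\frac{e^{\sigma\cdot A+\eta N\mathcal M/2}}{Z_\beta(\xi)^M},\qquad
\mathcal F(\eta)=\mathbb E[\log\mathcal Z_\eta\mid\xi^*,\tau^*],\qquad
s=\sqrt{\frac{\alpha}{\alpha_{\rm crit}}} .
$$

**Proposition 2.** *Let $P$ be as in Theorem 1. Uniformly on events of probability tending to one:*

*(a) $\mathcal F(\eta)\le PF_0+o(N)$ for each fixed real $\eta<1-s^2$;*

*(b) $\mathcal F(0)\ge PF_0-o(N)$;*

*(c) under the condition in (ii) or (iii), $\mathcal F(0)\ge PF_0+cN$ for some $c>0$ and all large $N$.*

*Proof of Theorem 1.* Flipping one entry of $\sigma$ changes $\log\mathcal Z_\eta$ by at most $2\beta P/\sqrt N$. The entries are independent given $(\xi^*,\tau^*)$. By the Efron–Stein inequality, the conditional variance of $\log\mathcal Z_\eta$ is therefore $O(NP^2)=o(N^2)$. Hence the posterior mean of $e^{\eta N\mathcal M/2}$ satisfies, in probability,

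$$
\mathcal Z_\eta/\mathcal Z_0=\exp\{\mathcal F(\eta)-\mathcal F(0)+o(N)\}.
$$

If $s<1$, take $0<\eta<1-s^2$. By (a) and (b) this mean is at most $e^{o(N)}$, and Markov's inequality gives (i). Under (ii) or (iii), take $\eta=-s^2$. By (a) and (c), the posterior probability of $\mathcal M\le c/s^2$ is at most $e^{-cN/2+o(N)}$. ∎

The main difficulty is (c) at loads $\alpha\ge\beta^{-4}$, where the second moment method does not control the spin glass. We show that the susceptibilities $\chi,\chi'$ of its two layers satisfy $\chi\chi'=1$ or $\chi\chi'>1/(\alpha\beta^4)$. This follows from Gaussian isoperimetry applied to the cavity fields. We then show that the signal raises the free entropy whenever $s^2\chi\chi'>1$.

### 3.2. Learning uncorrelated patterns

If $Q=I$, then $\lambda=1$ and $\beta_{\rm opt}=\beta_*$. For $\beta\le\beta_*$, the threshold is exactly $(\beta\beta_*)^{-2}$ for every fixed $P$ and every $P_*=o(\sqrt N)$. This proves the independence from the number of hidden units conjectured by Barra et al. (2017), as far as the threshold is concerned. It includes students that are wider or narrower than the teacher.

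### 3.3. Learning correlated patterns

When $\lambda>1$, the teacher's temperature is not the best choice. By Theorem 1, a student of fixed width has threshold $1/(\beta_*^4\lambda)$ at $\beta=\beta_*$, and threshold $\alpha_{\rm opt}=1/(\beta_*^4\lambda^2)$ at $\beta=\beta_{\rm opt}$. The latter is the spectral threshold for a covariance spike of size $\beta_*^2\lambda$. For positively correlated patterns it cannot be beaten.

**Theorem 3.** *Suppose that $Q$ is entrywise nonnegative, and that the columns of $\xi^*$ are Gaussian or follow a zero-field ferromagnetic Ising law. If $\alpha<\alpha_{\rm opt}$, then $\mathbb E|\Pi\hat v|^2\to0$ for every unit vector $\hat v\in\mathbb R^N$ computed from the data. The estimator may be randomized and may use all the hyperparameters of the teacher.*

Each $\xi^\mu/\sqrt N$ is such an estimator. Combining the two theorems gives the following.

**Corollary 4.** *Under the hypotheses of Theorem 3 on the teacher, let $P$ be fixed. Then $\alpha_{\rm crit}$ is the student's threshold if and only if $\beta\le\beta_{\rm opt}$. For $\beta>\beta_{\rm opt}$, the student fails throughout the nonempty interval $(\alpha_{\rm crit},\alpha_{\rm opt})$. For $\beta=\beta_{\rm opt}$, it attains the information-theoretic threshold, even if $P=1$.*

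Consider uniform correlations, $Q_{\mu\nu}=c\in[0,1)$ for $\mu\ne\nu$. Let $d$ be the off-diagonal entry of $R$. As computed by TTT,

$$
\lambda_{\max}(QR)=\big(1+(P_*-1)c\big)\big(1+(P_*-1)d\big).
$$

For $c>0$ and large fixed $P_*$, tuning the temperature thus saves a factor of about $cP_*^2$.

For $P_*\le3$, the uniformly correlated binary columns of TTT are exchangeable and sign-symmetric, so they follow a ferromagnetic Curie–Weiss law and Corollary 4 applies. For $P_*=2$, $\alpha_{\rm opt}$ is the load predicted by Hou and Huang (2020) for a student with the true prior. Corollary 4 proves that it is the information-theoretic threshold, and that a student with the uniform prior reaches it too.

For an example with growing width, take Gaussian patterns with $P_*\to\infty$, $P_*=o(\sqrt N)$ and $c=\kappa/P_*$, where $\beta_*^2\kappa<1$. The high-temperature susceptibility of the Curie–Weiss model gives $\lambda=(1+\kappa)/(1-\beta_*^2\kappa)$, and both theorems apply.

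### 3.4. Low inference temperature

TTT observed that cooling the student too much can prevent learning. Theorem 1(iii) limits this effect. Letting $\beta\to\infty$ in its condition shows that, at any load $\alpha>4\alpha_{\rm opt}$, every sufficiently cold student of fixed width learns.

## 4. Conclusion

For a student with binary weights, the replica-symmetric critical load receives no correction down to the temperature $1/(\beta_*\sqrt\lambda)$, and it remains valid for growing numbers of hidden units. For the positively correlated teachers of Theorem 3, this temperature is both the limit of validity of the formula and an optimal choice.

We have not determined the magnetization above the threshold, nor treated students with Gaussian weights. The exact threshold for $\beta>\beta_{\rm opt}$ also remains open. By analogy with the vertical phase boundary of Toulouse (1980), we conjecture that it equals $\alpha_{\rm opt}$.

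## Appendix A. Four inequalities

Below, $c$ and $C$ are positive constants independent of $N$, and $e=(a,i)$ indexes matrix entries.

**Lemma A.1.** *Let $z$ have mean $m$, with $z-m$ being $1$-sub-Gaussian. If $0\preceq K\preceq\kappa I$ with $\kappa<1$, then*

$$
\log\mathbb Ee^{z^TKz/2}\le\frac{\operatorname{tr}K+m^TKm}{2(1-\kappa)} .
$$

*Proof.* For a standard Gaussian vector $w$,

$$
\mathbb Ee^{z^TKz/2}=\mathbb Ee^{w^TK^{1/2}z}\le\mathbb Ee^{w^TK^{1/2}m+w^TKw/2}=\det(I-K)^{-1/2}e^{m^TK(I-K)^{-1}m/2}.
$$

Now use $-\log(1-k)\le k/(1-\kappa)$ for $0\le k\le\kappa$. ∎

By Hoeffding's lemma, this applies to every vector of independent signs. The next lemma is a form of Lindeberg's method; see Carmona and Hu (2006) for universality in spin glasses.

**Lemma A.2.** *Let $\sigma$ have independent $\pm1$ entries and mean $W$. Let $\phi(U)=\log\sum_Ac_Ae^{U\cdot A}$, where the sum is finite and $c_A>0$. Suppose that every $A$ satisfies $\max_e|A_e|\le1$ and $\sum_e(A_e^4+W_e^2A_e^2)\le\Delta$. Then*

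$$
|\mathbb E\phi(\sigma-W)-\mathbb E\phi(G)|\le C\Delta,\qquad|\mathbb E\phi(\sigma)-\mathbb E\phi(G+W)|\le C\Delta .
$$

*Proof.* The second bound follows from the first by absorbing $e^{W\cdot A}$ into $c_A$. Let the entries of $U^r$ independently equal $\sigma_e-W_e$ with probability $r$, and $G_e$ otherwise. Write $\phi_e(z)$ and $\langle\cdot\rangle_{e,z}$ for $\phi(U^r)$ and its Gibbs average with entry $e$ set to $z$. Then

$$
\frac{d}{dr}\mathbb E\phi(U^r)=\sum_e\mathbb E[\phi_e(\sigma_e-W_e)-\phi_e(G_e)].
$$

The derivatives of $\phi_e$ are cumulants, so $|\phi_e^{(k)}(z)|\le C\langle|A_e|^k\rangle_{e,z}$ for $1\le k\le4$. For $f\ge0$ we also have $\langle f\rangle_{e,z}\le e^{2|z-z'|}\langle f\rangle_{e,z'}$.

The first three moments of $\sigma_e-W_e$ and $G_e$ differ by $0$, $W_e^2$ and at most $2|W_e|$. Taylor expansion at zero, with $2|W_eA_e^3|\le W_e^2A_e^2+A_e^4$, bounds the $e$-th term in absolute value by $C\,\mathbb E\langle A_e^4+W_e^2A_e^2\rangle_{e,0}$.

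The event $|U^r_e|\le2$ is independent of the other entries and has probability at least $1/2$. So we may replace $\langle\cdot\rangle_{e,0}$ by the Gibbs average at $U^r$, at the cost of a constant factor. Summing over $e$ and integrating over $r$ concludes the proof. ∎

The third lemma uses the quadratic replica coupling of Guerra and Toninelli (2002).

**Lemma A.3.** *Let $A,A'$ be i.i.d. random matrices with finitely many values, and let $\gamma>0$. Then*

$$
\mathbb E\log\mathbb E_A\,e^{G\cdot A-|A|^2/2}\ge-\frac{\Lambda}{2\gamma},\qquad\Lambda=\log\mathbb E\,e^{(1+\gamma)A\cdot A'} .
$$

*Proof.* Let $\psi(r)=-\mathbb E\log\mathbb E_Ae^{\sqrt r\,G\cdot A-r|A|^2/2}$. Gaussian integration by parts gives $2\psi'=\mathbb E\langle A\cdot A'\rangle_r$, where $A,A'$ are now two Gibbs samples. Applying Jensen's inequality twice, for $r\le1$,

$$
2(1+\gamma-r)\psi'\le\mathbb E\log\langle e^{(1+\gamma-r)A\cdot A'}\rangle_r\le\Lambda+2\psi .
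$$

So $(1+\gamma-r)(\Lambda+2\psi)$ is nonincreasing. Compare its values at $r=0$ and $r=1$. ∎

**Lemma A.4.** *There is a continuous increasing function $\Psi$, with $\Psi(0)=0$ and $\Psi(z)<z/(1+z)$ for $z>0$, that has the following property. Let $h$ be a smooth, Lipschitz, odd function of a standard Gaussian vector, possibly depending on further independent randomness. Then*

$$
\mathbb E\tanh^2h\le\Psi(\mathbb E|\nabla h|^2).
$$

*Moreover, if $|\nabla h|^2\le z$ everywhere, then $\mathbb E\operatorname{sech}^2h\ge(1+2z)^{-1/2}$.*

*Proof.* Let $\Phi$ be the Gaussian distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. The inequality of Bobkov (1997) states that $\mathcal I(\mathbb Ef)\le\mathbb E\sqrt{\mathcal I(f)^2+|\nabla f|^2}$ for smooth functions $f$ of a standard Gaussian vector with values in $[0,1]$.

Apply it to $f=\Phi(\sqrt\gamma\,h)$, conditionally on the further randomness. Oddness gives $\mathbb Ef=1/2$, so for every $\gamma>0$,

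$$
1\le\mathbb E\left[e^{-\gamma h^2/2}\sqrt{1+\gamma|\nabla h|^2}\right].
$$

Taking $\gamma=2$ and using $e^{-h^2}\le\operatorname{sech}^2h$ proves the last claim. By Cauchy–Schwarz, the display also gives

$$
\mathbb Ee^{-\gamma h^2}\ge\frac1{1+\gamma\,\mathbb E|\nabla h|^2}.\tag{3}
$$

The product formula for $\cosh$ reads $\operatorname{sech}^2h=\prod_{k\ge1}(1+c_kh^2)^{-2}$, with $c_k=4/(\pi^2(2k-1)^2)$ and $\sum_kc_k=1/2$. Hence $\operatorname{sech}^2h=\mathbb E_\Gamma e^{-\Gamma h^2}$, where $\Gamma=\sum_kc_k\Gamma_k$ and the $\Gamma_k$ are independent Gamma variables of shape $2$ and scale $1$.

Averaging (3) over $\gamma=\Gamma$ proves the first claim with $\Psi(z)=\mathbb E[\Gamma z/(1+\Gamma z)]$. Since $\Gamma$ is nonconstant with mean one, the strict Jensen inequality gives $\Psi(z)<z/(1+z)$. ∎

## Appendix B. The data generated by the teacher

Let $g$ have columns $g_i$, and put $Y=\beta_*Q^{1/2}\tau^*$. Given $(g,\tau^*)$, the entries of $\sigma$ are independent with means

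$$
W_e=\tanh H_e,\qquad H=\beta_*\tau^{*T}\xi^*/\sqrt N=Y^Tg/\sqrt N .
$$

Let $\mathbb P$ be the law of $(g,\tau^*)$. Let $\mathbb P_0$ be the law under which $g$ is unchanged, but the columns of $\tau^*$ are i.i.d. from $p$ and independent of $g$.

**Lemma B.1.** *There are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ on which the following hold uniformly.*

1. *$d\mathbb P/d\mathbb P_0\le e^{o(N)}$, $\sum_eH_e^4=o(N)$ and $\|gg^T/N-I\|\to0$.*
2. *$\beta\|W\|/\sqrt N\to s$, $|W(I-\Pi)|^2=o(N)$ and $|W|^2=o(N^{3/2})$.*
3. *For each $s'<s$ there is a fixed finite set $S\subset\mathbb R$ such that, for large $N$, some $u\in S^M$ and $v\in S^N$ satisfy $|u|^2,|v|^2\le N$ and $\mathcal H_W(v,u)\ge s'N$.*

*Proof.* Given $g$, the columns of $\tau^*$ are i.i.d. with law $p_g\propto\ell\,p$, where

$$
\ell=e^{-|y|^2/2}\prod_i\cosh(y\cdot g_i/\sqrt N),\qquad|y|^2\le CP_* .
$$

By (T2), for $|w|\le1$ we have $\mathbb E\cosh(w\cdot g_i)=1+|w|^2/2+O(|w|^4)$ and $\mathbb E\cosh^2(w\cdot g_i)=1+|w|^2+O(|w|^4)$. So $\mathbb E_g\ell$ and $\mathbb E_g\ell^2$ are both $1+O(P_*^2/N)$, uniformly in $y$. Thus $\mathbb E_g\mathbb E_p(\ell-1)^2\to0$, and

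$$
\mathbb E_p(dp_g/dp)^2\to1\quad\text{in probability}.\tag{4}
$$

The conditional mean of $d\mathbb P/d\mathbb P_0$ under $\mathbb P$, given $g$, is the $M$-th power of this quantity. Markov's inequality gives the density bound. In particular, any events of $\mathbb P_0$-probability at most $e^{-cN}$ have vanishing $\mathbb P$-probability.

The sample covariance of $n$ i.i.d. $B$-sub-Gaussian vectors of dimension $o(n)$ is within any fixed $\delta$ of its mean in operator norm, except with probability $e^{-cn}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Hence, in $\mathbb P$-probability,

$$
\|gg^T/N-I\|\to0,\qquad\|YY^T/M-\Theta\|\to0,\qquad\Theta=\beta_*^2Q^{1/2}RQ^{1/2}.\tag{5}
$$

As $\|\Theta\|\to\beta_*^2\lambda$, this gives $\beta\|H\|/\sqrt N\to s$.

By (4) and Cauchy–Schwarz, with high probability $\mathbb E_{p_g}f\le2(\mathbb E_pf^2)^{1/2}$ for all $f\ge0$. For $f=\sum_i(y\cdot g_i/\sqrt N)^4$ we have $\mathbb E_g\mathbb E_pf^2\le CP_*^4/N^2\to0$. So $\sum_eH_e^4=o(N)$ in probability, which completes item 1.

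Since $|z-\tanh z|\le z^2$, we get $|W-H|^2=o(N)$. Item 2 follows, because $H=H\Pi$ has rank at most $P_*$.

Let $w$ be a top unit eigenvector of $\Theta$. Rescale $Y^Tw$ and $g^Tw$ to vectors $u^0,v^0$ of squared norm $N$. By (5), $\mathcal H_W(v^0,u^0)=(s+o(1))N$. The eighth moments of $w\cdot g_i$, and of $w\cdot y$ under $p_g$, are bounded by (T2), (T3) and the Cauchy–Schwarz bound above. So Chebyshev's inequality gives $\sum_a(u_a^0)^4+\sum_i(v_i^0)^4\le CN$ with high probability.

Round the entries of $u^0,v^0$ toward zero onto a sufficiently wide and fine finite grid. This does not increase the norms, and it moves each vector by an arbitrarily small multiple of $\sqrt N$. Item 3 follows. Finally, choosing slowly vanishing tolerances turns the convergences in probability into uniform bounds on events $\Omega_N$. ∎

In Appendices C–F we fix an arbitrary sequence of points of $\Omega_N$, so that $W$ and $\Pi$ are deterministic. The uniformity in Proposition 2 follows by taking a nearly worst point for each $N$.

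We often use *gauge symmetry*. The law of $G$ is invariant under sign flips of rows and columns. Therefore the Gibbs measure of $\mathcal H_G$, averaged over $G$, is uniform.

## Appendix C. Upper bound on the free entropy

We prove Proposition 2(a). Apply Jensen's inequality in (1), with $\log\cosh z\ge z^2/2-z^4/12$ and $\mathbb E_\tau(\tau\cdot\xi_i)^4\le3P^2$. This gives

$$
\log Z_\beta(\xi)\ge\frac{\beta^2P}2-\frac{\beta^4P^2}{4N}.
$$

After this substitution, $\mathcal Z_\eta$ factorizes over the hidden units:

$$
\mathcal F(\eta)\le CP^2+P\left(\mathbb E\log\mathbb E_{x,t}\,e^{\mathcal H_\sigma+\eta|\Pi x|^2/2}-\frac{\beta^2M}2\right).
$$

Lemma A.2 replaces $\sigma$ by $G+W$ in the bracket, with error $C(1+|W|^2/N)=o(\sqrt N)$. Let $\langle\cdot\rangle$ be the Gibbs average of $\mathcal H_G$. By Jensen's inequality and gauge symmetry, the new bracket is

$$
\begin{aligned}
F_0+\mathbb E\log\langle e^{\mathcal H_W+\eta|\Pi x|^2/2}\rangle
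&\le F_0+\log\mathbb E_{x,t}\,e^{\mathcal H_W+\eta|\Pi x|^2/2}\\
&\le F_0+\log\mathbb E_x\exp\left(\frac{\beta^2|Wx|^2}{2N}+\frac{\eta|\Pi x|^2}2\right).
\end{aligned}
$$

Choose $\kappa\in(0,1)$ with $\kappa>s^2+\eta$, and put $V=W(I-\Pi)$. Write $Wx=W\Pi x+Vx$. For large $N$, the last exponent is at most $x^TKx/2$, where $K=\kappa\Pi+CV^TV/N$.

By Lemma B.1, $\|K\|\le\kappa+o(1)$ and $\operatorname{tr}K\le P_*+o(1)$. Lemma A.1 now bounds the bracket by $F_0+o(\sqrt N)$. Since $P=o(\sqrt N)$, the claim follows. ∎

## Appendix D. A single hidden unit

### D.1. Susceptibility

Add deterministic fields $b\cdot x+d\cdot t$ to $\mathcal H_G$. Denote the Gibbs average by $\langle\cdot\rangle$ and the free entropy by $F(b,d)$, normalized so that $F(0,0)=F_0$. Define the cavity fields by $\langle x_i\rangle=\tanh(b_i+h_i)$ and $\langle t_a\rangle=\tanh(d_a+h_a')$. Explicitly,

$$
h_i=\frac12\log\frac{\langle e^{\beta G_i\cdot t/\sqrt N}\rangle^{(i)}}{\langle e^{-\beta G_i\cdot t/\sqrt N}\rangle^{(i)}},\qquad
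\nabla_{G_i}h_i=\frac\beta{2\sqrt N}\big(\langle t\rangle_++\langle t\rangle_-\big).\tag{6}
$$

Here $G_i$ is the $i$-th column of $G$, the average $\langle\cdot\rangle^{(i)}$ refers to the system without site $i$, and $\langle\cdot\rangle_\pm$ refers to the system with $x_i$ frozen at $\pm1$. Note that $h_i$ is odd in $G_i$.

These facts remain true when other spins are frozen at prescribed values. Conditioned Gibbs measures of this kind were used at high temperature by Adhikari et al. (2021). Define

$$
q_k=\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup\ \mathbb E\tanh^2h_i .
$$

The supremum runs over all fields with entries in $[-\varepsilon,\varepsilon]$, all deterministic ways to freeze at most $k$ spins in the two layers, and all unfrozen sites $i$. Define $q_k'$ in the same way from $h_a'$. Both sequences are nondecreasing in $k$. Call their limits $q,q'$, and put $\chi=1-q$ and $\chi'=1-q'$.

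**Lemma D.1.** *Either $\chi\chi'=1$ or $\chi\chi'>1/(\alpha\beta^4)$. Moreover, $\chi\ge(1+2\alpha\beta^2)^{-1/2}$ and $\chi'\ge(1+2\beta^2)^{-1/2}$.*

*Proof.* By (6), $|\nabla h_i|^2\le\beta^2M/N$, and similarly $|\nabla h_a'|^2\le\beta^2$. The last two bounds follow from Lemma A.4.

In a system with at most $k$ frozen spins, (6) also gives

$$
\mathbb E|\nabla h_i|^2\le\frac{\beta^2}{2N}\sum_a\mathbb E\left[\langle t_a\rangle_+^2+\langle t_a\rangle_-^2\right].
$$

The frozen sites $a$ contribute $O(k/N)$. For the others, $\langle t_a\rangle_\pm^2\le\tanh^2h_a'+2\varepsilon$, where $h_a'$ is the cavity field of a system with at most $k+1$ frozen spins. Lemma A.4 therefore yields $q_k\le\Psi(\alpha\beta^2q'_{k+1})$. Exchanging the layers yields $q_k'\le\Psi(\beta^2q_{k+1})$. Letting $k\to\infty$,

$$
q\le\Psi(\alpha\beta^2q'),\qquad q'\le\Psi(\beta^2q).
$$

If one of $q,q'$ vanishes, so does the other. Otherwise, $\Psi(z)<z/(1+z)$ gives $q/\chi<\alpha\beta^2q'$ and $q'/\chi'<\beta^2q$. Multiply these two inequalities and cancel $qq'$. ∎

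### D.2. Gain of free entropy

**Lemma D.2.** *We always have $F_W\ge F_0$. If $s^2\chi\chi'>1$, then $\liminf_N(F_W-F_0)/N>0$.*

*Proof.* At zero field, $F_W-F_0\ge\mathbb E\langle\mathcal H_W\rangle=0$ by Jensen's inequality and gauge symmetry.

For the second claim, replace $\chi,\chi'$ by slightly smaller numbers, and choose $s'<s$ with $s'\sqrt{\chi\chi'}>1$. Take $S,u,v$ from Lemma B.1. Below, $\varepsilon>0$ is small and fixed, all fields have entries $O(\varepsilon)$, and constants do not depend on $\varepsilon$.

*Step 1: linear response.* Put $\chi_i=\mathbb E\operatorname{sech}^2h_i$. The law of $h_i$ is symmetric, so

$$
\mathbb E\langle x_i\rangle=\tfrac12\mathbb E[\tanh(h_i+b_i)-\tanh(h_i-b_i)]=b_i\big(\chi_i+O(\varepsilon^2)\big).\tag{7}
$$

For small $\varepsilon$ and large $N$, both $\chi_i$ and the last bracket are at least $\chi$, because $q_0\le q$ and $\chi$ was decreased. The same holds for the other layer. Integrating along the ray from the origin gives

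$$
F(b,d)\ge F_0+\tfrac12\chi|b|^2+\tfrac12\chi'|d|^2 .\tag{8}
$$

We also have $\chi_i-\chi_j=O(\varepsilon)$. Indeed, $h_i$ does not depend on $b_i$ and is $1$-Lipschitz in $b_j$, while $h_i$ and $h_j$ have the same law if $b_i=b_j=0$.

*Step 2: choice of fields.* Group the sites $i$ by the value of $v_i$, and the sites $a$ by the value of $u_a$. There are at most $2|S|$ classes. Consider fields that are constant on each class. As a function of the class values, $(F(b,d)-F_0)/N$ is convex and uniformly Lipschitz.

Every subsequence thus has a further subsequence along which this function converges pointwise to a convex limit. It suffices to argue along the latter. The limit is differentiable almost everywhere, so we can fix a point of differentiability at which, entrywise,

$$
b=\varepsilon v/\sqrt\chi+O(\varepsilon^2),\qquad d=\varepsilon u/\sqrt{\chi'}+O(\varepsilon^2).
$$

By Step 1, there are numbers $X,X'\in[1,C]$, possibly depending on $N$, such that entrywise

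$$
\mathbb E\langle x\rangle=\varepsilon X\sqrt\chi\,v+O(\varepsilon^2),\qquad
\mathbb E\langle t\rangle=\varepsilon X'\sqrt{\chi'}\,u+O(\varepsilon^2).\tag{9}
$$

*Step 3: concentration.* The log partition function has variance $O(N)$ by the Gaussian Poincaré inequality. Let $\Sigma$ be the sum of the spins in a class. Then $N^{-1}\log\langle e^{z\Sigma}\rangle$ converges in probability to a deterministic function of $z$ that is differentiable at zero. By the Chernoff bound, $\Sigma/N$ converges to a constant in probability under $\mathbb E\langle\cdot\rangle$.

Let $\bar x,\bar t$ be obtained by averaging the spins over each class. By exchangeability within classes, $\mathbb E\langle\bar x\rangle=\mathbb E\langle x\rangle$, and likewise for $t$. Hence

$$
\mathbb E\big\langle|\bar x-\mathbb E\langle x\rangle|^2+|\bar t-\mathbb E\langle t\rangle|^2\big\rangle=o(N).
$$

Exchangeability also gives $\mathbb E\langle tx^T\rangle=\mathbb E\langle\bar t\,\bar x^T\rangle$. The bilinear form $\mathcal H_W$ has bounded operator norm, so (9) yields

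$$
\mathbb E\langle\mathcal H_W\rangle=\mathcal H_W(\mathbb E\langle x\rangle,\mathbb E\langle t\rangle)+o(N)\ge\left(\varepsilon^2XX's'\sqrt{\chi\chi'}-C\varepsilon^3-o(1)\right)N .
$$

*Step 4: conclusion.* Jensen's inequality gives $F_W\ge F(b,d)+\mathbb E\langle\mathcal H_W-b\cdot x-d\cdot t\rangle$. Using (8), (9) and $|u|^2,|v|^2\le N$, we obtain

$$
\frac{F_W-F_0}N\ge\varepsilon^2\left[s'\sqrt{\chi\chi'}\,XX'-\left(X-\tfrac12\right)-\left(X'-\tfrac12\right)\right]-C\varepsilon^3-o(1).
$$

Since $X+X'-1\le XX'$, the bracket is at least $s'\sqrt{\chi\chi'}-1>0$. A small $\varepsilon$, independent of the subsequence, completes the proof. ∎

## Appendix E. Lower bound for a fixed number of hidden units

**Lemma E.1.** *If $P$ is fixed, then $\mathcal F(0)\ge F_W+(P-1)F_0-o(N)$.*

We place the extra units in nearly orthogonal and nearly optimal states. The idea of producing such states by disorder chaos is due to Chatterjee (2009).

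*Proof.* Lemma A.2 replaces $\sigma$ by $G+W$ at a cost $o(N)$. Put $J=\xi\xi^T/N-I$. From $\cosh z\le e^{z^2/2}$,

$$
\log Z_\beta(\xi)\le\frac{\beta^2P}2+\log\mathbb E_{\tau\in\{\pm1\}^P}\,e^{\beta^2\tau^TJ\tau/2}.\tag{10}
$$

For fixed $P$, the last term is at most $C|J|$.

Fix $r\in(0,1)$. For $\mu\ge2$, let $G^\mu=rG+\sqrt{1-r^2}\,\tilde G^\mu$, where the $\tilde G^\mu$ are independent copies of $G$. Let $\rho_1$ be the Gibbs measure of $\mathcal H_{G+W}$, and $\rho_\mu$ that of $\mathcal H_{G^\mu}$. Use $\bigotimes_\mu\rho_\mu$ as a trial law for the pairs $(\xi^\mu,\tau^\mu)$ in the Gibbs variational principle. This gives

$$
\mathcal F(0)\ge F_W+\sum_{\mu\ge2}\left[F_0+\mathbb E\rho_\mu(\mathcal H_{G-G^\mu}+\mathcal H_W)\right]-CN\,\mathbb E|J|-o(N),
$$

where $J$ is evaluated under the trial law.

Gauge symmetry gives $\mathbb E\rho_\mu(\mathcal H_W)=0$. Since $\mathbb E[G|G^\mu]=rG^\mu$ and $\mathbb E\|G\|\le C\sqrt N$, we have $\mathbb E\rho_\mu(\mathcal H_{G-G^\mu})\ge-C(1-r)N$. It remains to show that $\mathbb E|J|\to0$ for each $r$, because we can then let $r\uparrow1$.

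Given $G$, the trial patterns are independent. For $\mu\ge2$, let $K=\mathbb E[\xi^\mu\xi^{\mu T}|G]$. Then $\mathbb EJ_{\mu\nu}^2\le\mathbb E|K|/N$ for $\nu\ne\mu$. By symmetry, it suffices to prove that $\mathbb EK_{12}^2\to0$.

Let $f(G)$ be the Gibbs average of $x_1x_2$ under $\mathcal H_G$. Its Hermite expansion gives

$$
\mathbb EK_{12}^2=\sum_{k\ge0}r^{2k}w_k,\qquad w_k=\frac1{k!}\sum_{e_1,\dots,e_k}\big(\mathbb E\,\partial_{e_1}\cdots\partial_{e_k}f\big)^2,\qquad\sum_kw_k\le1 .
$$

Each derivative is bounded by $C_kN^{-k/2}$. By gauge symmetry, its mean vanishes unless columns $1$ and $2$ are exactly the odd-degree vertices of the bipartite multigraph with edges $e_1,\dots,e_k$. Such a multigraph has at most $k-1$ other vertices, so there are at most $C_kN^{k-1}$ such tuples. Hence $w_k\le C_k/N$, and $\mathbb EK_{12}^2\to0$. ∎

*Proof of Proposition 2(b) and (c) for fixed $P$.* Part (b) follows from Lemmas D.2 and E.1. For (c), it suffices to check that $s^2\chi\chi'>1$. Under (ii), we have $s^2>1$ and $s^2=\alpha\beta^2\beta_{\rm opt}^2\ge\alpha\beta^4$, so both alternatives of Lemma D.1 give this inequality. Under (iii), it follows from the last two bounds of that lemma. ∎

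## Appendix F. Lower bound for a growing number of hidden units

Let $P=o(\sqrt N)$ and $\alpha\beta^4<1$. Choose $s'<s$, with $s'>1$ if $s>1$, and take $u,v$ from Lemma B.1. We show that, for all small $\varepsilon\ge0$ and with $C$ independent of $\varepsilon$,

$$
\mathcal F(0)\ge\left[\varepsilon^2(s'-1)-C\varepsilon^4\right]N-o(N).\tag{11}
$$

As $F_0\le0$, the choice $\varepsilon=0$ gives Proposition 2(b). Each of (ii) and (iii) implies $s>1$, so a small $\varepsilon>0$ gives (c).

Let $\pi$ be the product law on $(\xi,\tau)$ under which $\xi^1$ has mean $\varepsilon v$, $\tau^1$ has mean $\varepsilon u$, and all other rows are uniform. Let $L$ be its log density with respect to the uniform law. Put $J=\xi\xi^T/N-I$ and $\hat J=\tau\tau^T/M-I$. Only one row is biased, so direct computation gives

$$
\begin{gathered}
\mathbb E_\pi\big(|J|^2+|\hat J|^2\big)\le CP^2/N,\qquad
\mathbb E_\pi\big(|\xi v|^2+|\tau u|^2\big)\le2(\varepsilon^2N^2+PN),\\
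\mathbb E_\pi\sum_e(A_e^4+W_e^2A_e^2)\le C(P^2+P|W|^2/N)=o(N).
\end{gathered}\tag{12}
$$

Moreover, $\mathbb E_\pi W\cdot A\ge\varepsilon^2s'N$ and $\mathbb E_\pi L\le(\varepsilon^2+C\varepsilon^4)N$. The variance of $L$ is $O(N)$, and

$$
\operatorname{Var}_\pi(W\cdot A)\le\frac{\beta^2}N\left(P|W|^2+\varepsilon^2|Wv|^2+\varepsilon^2|W^Tu|^2\right)=O(N).
$$

By the Markov and Chebyshev inequalities, there is a set $\mathcal G$ with $\pi(\mathcal G)\ge1/2$ on which the three quantities in (12) are at most ten times their bounds, and

$$
W\cdot A-L\ge\left[\varepsilon^2(s'-1)-C\varepsilon^4\right]N-o(N).
$$

On $\mathcal G$ we have $|J|,|\hat J|\to0$, so $|A|^2=\beta^2M(P+J\cdot\hat J)=\beta^2MP+o(N)$. The quadratic form in (10) is centered, and its sub-exponential norm is at most $C|J|$ by the Hanson–Wright inequality (Rudelson & Vershynin, 2013). So the last term of (10) is $o(1)$, and $M\log Z_\beta(\xi)\le|A|^2/2+o(N)$.

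Let $\tilde\pi=\pi(\cdot|\mathcal G)$. Restricting $\mathcal Z_0$ to $\mathcal G$ gives

$$
\mathcal F(0)\ge\left[\varepsilon^2(s'-1)-C\varepsilon^4\right]N+\mathbb E\log\mathbb E_{\tilde\pi}\,e^{(\sigma-W)\cdot A-|A|^2/2}-o(N).
$$

For large $N$ we have $|A_e|\le\beta P/\sqrt N\le1$. Lemma A.2 thus replaces $\sigma-W$ by $G$ at a cost $o(N)$. By Lemma A.3, it remains to prove that $\Lambda\le C\varepsilon^4N+o(N)$ for some fixed $\gamma>0$.

Choose $\gamma$ and $\kappa$ with $(1+\gamma)\beta^2\sqrt\alpha<\kappa<1$. For large $N$,

$$
(1+\gamma)A\cdot A'=\frac{(1+\gamma)\beta^2}N(\xi\xi'^T)\cdot(\tau\tau'^T)\le\frac\kappa2\left(\frac{|\xi\xi'^T|^2}N+\frac{|\tau\tau'^T|^2}M\right).\tag{13}
$$

Fix $(\xi',\tau')\in\mathcal G$, and integrate over $(\xi,\tau)$ using $\tilde\pi\le2\pi$. The quadratic form $\xi\mapsto\kappa|\xi\xi'^T|^2/N$ has rank at most $P^2$ and norm at most $\kappa+o(1)$. Its value at $\mathbb E_\pi\xi$ is $\kappa\varepsilon^2|\xi'v|^2/N\le C(\varepsilon^4N+P)$. The same holds for $\tau$. Lemma A.1 gives $\Lambda\le C(\varepsilon^4N+P^2)$, which proves (11). ∎

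## Appendix G. Effect of nonnegative correlations

Let $z$ be a zero-field ferromagnetic Ising vector with covariance $\Sigma$, and let $\Sigma^h$ be its covariance in an arbitrary external field $h$. Then $0\le\Sigma^h\le\Sigma$ entrywise. The lower bound is the FKG inequality, and the upper bound is Corollary 1.3 of Ding, Song, and Sun (2023).

As in Bauerschmidt and Dagallier (2024), we combine this with the monotonicity of the spectral radius of nonnegative matrices. If $D$ is positive semidefinite with nonnegative entries, the Hessian of $w\mapsto\log\mathbb Ee^{w\cdot D^{1/2}z}$ has norm at most $\lambda_{\max}(D\Sigma)$ everywhere. Therefore

$$
D^{1/2}z\ \text{ is }\ \lambda_{\max}(D\Sigma)\text{-sub-Gaussian}.\tag{14}
$$

Statement (14) also holds for a centered Gaussian vector $z$.

If $Q$ is entrywise nonnegative, then $p$ is ferromagnetic. Taking $D=Q$ shows that (T3) holds whenever $\lambda_{\max}(QR)$ is bounded. Also $QR\ge Q$ entrywise, so $\|Q\|\le\lambda_{\max}(QR)$. This proves the claim made in Section 2.

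*Proof of Theorem 3.* We use the conditional second moment method, as Perry et al. (2018) did for spiked matrices with sub-Gaussian priors.

*Step 1: rescaling.* Choose $\lambda'>\lambda$, $\gamma>0$ and $\kappa$ with $(1+\gamma)\beta_*^2\lambda'\sqrt\alpha<\kappa<1$. For large $N$, the vector $w=(\lambda'I-QR)^{-1}\mathbf 1$ is positive and satisfies $QRw\le\lambda'w$.

Let $D$ be the positive diagonal matrix with $Dw=Rw$. Then $D^{-1}Rw=w$ and $QDw\le\lambda'w$. Hence $\lambda_{\max}(D^{-1}R)=1$ and $\lambda_{\max}(DQ)\le\lambda'$. By (14), the matrices

$$
\tilde\tau=D^{-1/2}\tau^*,\qquad\tilde\xi=(D/\lambda')^{1/2}\xi^*
$$

have independent $1$-sub-Gaussian columns under $\mathbb P_0$. They satisfy $H=\beta_*\sqrt{\lambda'/N}\,\tilde\tau^T\tilde\xi$. By the argument for (5), we may also require that $\|\tilde\xi\|^2\le(1+o(1))N$ and $\|\tilde\tau\|^2\le(1+o(1))M$ on $\Omega_N$.

Write $\omega=(g,\tau^*)$, and fix a second configuration $\omega'\in\Omega_N$. Inequality (13) holds with $H,\tilde\xi,\tilde\tau,\beta_*^2\lambda'$ in place of $A,\xi,\tau,\beta^2$. Lemma A.1 gives

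$$
\mathbb E_0\,e^{(1+\gamma)H\cdot H'}\le e^{CP_*^2},\qquad\mathbb E_0\,e^{|gg'^T|^2/(8BN)}\le e^{CP_*^2}.
$$

Fix $\delta>0$ and let $\mathcal E=\{|gg'^T|\ge\delta N\}$. The second bound gives $\mathbb P_0(\mathcal E)\le e^{-cN}$. By the first bound and Hölder's inequality, with a smaller $c>0$,

$$
\mathbb E_0\big[\mathbf 1_{\mathcal E}\,e^{H\cdot H'}\big]\le e^{-cN}.\tag{15}
$$

*Step 2: two Bayes-optimal samples are nearly orthogonal.* Given $\omega$, the data have density $L_\omega=\prod_e(1+W_e\sigma_e)$ with respect to the uniform law. Let $\bar L$ be the mean of $L_\omega$ under $\mathbb P$. The event $\bar L(\sigma)<1/N$ has probability at most $1/N$ under the true law of the data.

Let $\omega,\omega'$ be independent samples from the true posterior given $\sigma$. The triple $(\sigma,\omega,\omega')$ has density $L_\omega L_{\omega'}/\bar L$ with respect to the product of the uniform law and $\mathbb P^{\otimes2}$. For uniform $\sigma$ and $\omega,\omega'\in\Omega_N$,

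$$
\mathbb E_\sigma L_\omega L_{\omega'}=\prod_e(1+W_eW_e')\le e^{W\cdot W'}\le e^{H\cdot H'+o(N)}.
$$

The last step uses $|\tanh z\tanh z'-zz'|\le(z^4+z'^4)/3$ and Lemma B.1. The density bound of that lemma, together with (15), now gives

$$
\Pr(\mathcal E)\le\frac1N+2\,\mathbb P(\Omega_N^c)+Ne^{o(N)-cN}\to0 .
$$

The range of $\Pi$ lies in the row space of $g$. So $\|\Pi\Pi'\|\le(1+o(1))|gg'^T|/N$ for $\omega,\omega'\in\Omega_N$. As $\delta$ was arbitrary, $\mathbb E\|\Pi\Pi'\|\to0$.

*Step 3: arbitrary estimators.* Draw $k$ posterior samples, independent of each other and of $\hat v$ given $\sigma$. Call their projections $\Pi_1,\dots,\Pi_k$. Each pair $(\Pi_j,\hat v)$ has the law of $(\Pi,\hat v)$. The norm of $\sum_j\Pi_j$ equals that of the block matrix $(\Pi_j\Pi_l)_{j,l}$, which is at most $1+\sum_{j\ne l}\|\Pi_j\Pi_l\|$. Therefore

$$
\mathbb E|\Pi\hat v|^2\le\frac1k\,\mathbb E\Big\|\sum_j\Pi_j\Big\|\le\frac1k+k\,\mathbb E\|\Pi\Pi'\| .
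$$

Let $N\to\infty$ and then $k\to\infty$. ∎
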